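# Sample sizes that decrease with the number of outputs of a threshold network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a threshold network with $W$ weights and $t$ outputs, all observed on the same inputs, can be learnt to per-output error $\epsilon$ from about $W/(t\epsilon)$ examples. For one hidden layer it is shown that it can, under any input distribution, if the output nodes have orthonormal weight vectors and a constant margin. For Gaussian output weights no margin need be assumed: at fixed accuracy about $W/t$ examples suffice, and in general this is optimal up to logarithms. With a second hidden layer the saving can disappear.

## 1. Introduction

Our starting point is a remark of Shawe-Taylor and Anthony [19]. They extended the sample size bound of Baum and Haussler [2] to threshold networks with $t$ outputs, showing that about $W/\epsilon$ examples suffice for the whole output vector to be correct with probability $1-\epsilon$. To motivate this they observed that an example now carries $t$ bits. One might therefore expect

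$$m=O\left(\frac{W}{t\epsilon}\log\frac{N}{\epsilon}\right) \tag{1}$$

examples to make an *individual* output correct with probability $1-\epsilon$, where $N$ is the number of nodes. They neither needed nor proved (1). We ask when it is true.

Some hypothesis is necessary, since the outputs might be copies of one another. Even for quite different outputs, counting bits does not settle the matter. The $t$ labels belong to one input, and a single unknown fact about that input might decide them all.

A saving by a factor $t$ is known in multi-task learning, from Baxter [3] and Maurer *et al* [16]. There, however, each output has its own independent sample, so the total number of inputs does not fall. The case of common inputs is the one in which Caruana [5] observed experimentally that extra outputs help. Maurer and Pontil [15] treat it for Lipschitz networks, but for a loss averaged over the outputs their term for the hidden layer does not decrease with $t$.

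The results closest to ours are margin bounds for combinations of features. Let $A$ be the matrix of output weights, with rows $a_k$ and columns $A_j$. Learning each output separately by multiplicative updates [12] makes the cost of finding the hidden nodes proportional to $\sum_k\|a_k\|_1^2$. The group norm method of Kakade *et al* [10] makes it proportional to $(\sum_j\|A_j\|)^2$. We replace these quantities by the square of

$$R(A)=\max_{\sigma\in\{\pm1\}^h}\|A\sigma\|,$$

where $h$ is the number of hidden nodes. This square never exceeds either of them. For Gaussian or Hadamard weights with $t\le h$ it is smaller by a factor of order $t$.

The main result, theorem 4.1, is that with $s$ inputs and output margin $\gamma$, about

$$\frac{R(A)^2(s+t)}{\gamma^2\,t\,\epsilon}$$

examples suffice. This gives (1) for orthonormal rows and constant margin. We deduce a result for Gaussian output weights which assumes nothing about margins. For instance, let $s=2h$ and fix a small $\epsilon$. One Gaussian output may need order $h^2$ examples. If $h-1$ further Gaussian outputs are observed on the same inputs, then $O(h\ln^3h)$ examples suffice for that same output. We know of no earlier distribution-free bound exhibiting such a saving.

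Section 2 fixes the model and quotes the results we use. Section 3 proves an on-line bound, which section 4 converts into sample sizes. Section 5 gives lower bounds, section 6 treats two hidden layers, and section 7 lists what remains open.

## 2. PAC learning with per-output error

Nodes take the values $\pm1$. We put $\operatorname{sgn}z=1$ if $z>0$ and $\operatorname{sgn}z=-1$ otherwise, and apply this to vectors coordinatewise. A target network has linear threshold functions $f_1,\dots,f_h$ on $\mathbb R^s$, a $t\times h$ matrix $A$ and a bias vector $b$. It computes

$$\sigma(x)=(f_1(x),\dots,f_h(x)),\qquad v(x)=A\sigma(x)+b,\qquad c(x)=\operatorname{sgn}v(x),$$

and has $W=h(s+1)+t(h+1)$ weights. Unmarked norms are Euclidean for vectors and spectral for matrices, so that $R(A)\le\sqrt h\,\|A\|$.

A learner receives examples $(x,c(x))$, with the inputs drawn independently from an unknown distribution $\mu$. It may return any function $G:\mathbb R^s\to\{\pm1\}^t$. Let $d(y,y')$ be the fraction of coordinates in which $y$ and $y'$ differ. The *error* of $G$ is

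$$\mathrm{er}_\mu(G)=\mathbb E_\mu\, d(G(x),c(x)).$$

Let $\zeta_\gamma(x)$ be the fraction of outputs $k$ with $|v_k(x)|<\gamma$. The target has *margin* $\gamma$ if $\zeta_\gamma=0$ almost surely. No margin is required of the hidden nodes.

In the *Gaussian model*, $t\le h$ and $b=0$, the hidden nodes and $\mu$ are fixed arbitrarily, and the entries of $A$ are then drawn independently from $N(0,1/h)$. The learner is not told $A$. Expected errors in this model include the average over $A$.

By Sauer's lemma [18], a class of VC dimension $D$ induces at most $\sum_{i\le D}\binom ni$ dichotomies of $n$ points, and this is at most $(en/D)^D$ for $n\ge D$. Threshold functions on $\mathbb R^s$ have $D=s+1$. We need two further results. The first is the Pietsch factorization, or little Grothendieck theorem.

**Theorem 2.1.** (See [21].) For every real $t\times h$ matrix $A$ there is a probability vector $p$ such that $\|Az\|^2\le\frac\pi2R(A)^2\sum_jp_jz_j^2$ for all $z\in\mathbb R^h$.

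The second concerns the relative entropy $D(\cdot\|\cdot)$.

**Theorem 2.2.** [7] Let $\mathcal C$ be a convex set of probability measures, closed in total variation, and let $\tilde\rho$ be a probability measure such that $D(\cdot\|\tilde\rho)$ is finite somewhere on $\mathcal C$. Then $D(\cdot\|\tilde\rho)$ has a minimizer $\rho$ on $\mathcal C$, called the projection of $\tilde\rho$, and $D(\nu\|\rho)\le D(\nu\|\tilde\rho)$ for all $\nu\in\mathcal C$.

Finally, suppose that $Z_1,\dots,Z_m\in[0,1]$ are random and that $\bar Z_i$ is the conditional mean of $Z_i$ given the past. Conditionally, $\mathbb Ee^{Z_i}\le e^{2\bar Z_i}$ and $\mathbb Ee^{-Z_i}\le e^{-\bar Z_i/2}$. By Markov's inequality, each of

$$\sum Z_i\le2\sum\bar Z_i+\ell,\qquad \sum\bar Z_i\le2\sum Z_i+2\ell \tag{2}$$

fails with probability at most $e^{-\ell}$.

## 3. On-line learning with many outputs

Let $F$ be a finite set of $\pm1$-valued functions. We regard a hidden node as a pair $(u,f)\in\mathbb R^t\times F$, where $u$ describes its outgoing weights, and we maintain a probability measure on such pairs. The measure is kept in the set

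$$\mathcal C=\{\rho:\ \mathbb E_\rho\langle g,u\rangle^2\le2\|g\|^2\ \text{ for all }g\in\mathbb R^t\}.$$

Because of this constraint, correcting $M$ outputs at once will yield $M$ times the progress of correcting one. The set $\mathcal C$ is convex. It is closed in total variation, since $\mathbb E_\rho\langle g,u\rangle^2$ is a supremum of expectations of bounded functions.

Fix $\gamma>0$, and put $\eta=\gamma/10$ and $\psi(z)=1+z+z^2/2$. Let $\rho_1$ be the product of $N(0,I)$ with the uniform measure on $F$, and let $\beta_1=0\in\mathbb R^t$. At step $i$ the hypothesis is

$$G_i=\operatorname{sgn}\hat v_i,\qquad \hat v_i(x)=\beta_i+\mathbb E_{\rho_i}[u f(x)].$$

On receiving $(x_i,y_i)$, let $g_i$ agree with $y_i$ in the coordinates where $G_i(x_i)$ is wrong and be zero elsewhere. Thus $M_i=\|g_i\|^2$ is the number of wrong outputs. The update has three parts.

1. Put $\beta_{i+1}=\beta_i+\eta g_i$.
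2. Multiply $\rho_i$ by $\psi(\eta\langle g_i,u\rangle f(x_i))$ and normalize, obtaining $\tilde\rho_i$.
3. Let $\rho_{i+1}$ be the projection of $\tilde\rho_i$ on $\mathcal C$.

The normalizing constant is finite because $\rho_i\in\mathcal C$. The projection exists because $\psi\ge1/2$ makes $D(\rho_i\|\tilde\rho_i)$ finite.

Several ingredients here are borrowed. Multiplicative updates and their combination with projections appear in [12] and [9], and the function $\psi$ is Catoni's [6]. The Gaussian smoothing in the next proof is familiar from PAC-Bayesian margin bounds [11].

**Theorem 3.1.** Let $\tilde v(x)=b+\sum_jp_ju_j\tilde f_j(x)$, where $p$ is a probability vector, $\tilde f_j\in F$ and $\sum_jp_ju_ju_j^{\mathsf T}\preceq I$. Then, for every finite sequence of examples,

$$\sum_i\left(\langle g_i,\tilde v(x_i)\rangle-\frac\gamma4M_i\right)\le\frac{10\ln|F|+5t+5\|b\|^2}{\gamma}.$$

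*Proof.* Let $\nu$ be the law of $(u_j+\xi,\tilde f_j)$, where $j$ has law $p$ and $\xi$ is an independent $N(0,I)$ vector. Then $\nu\in\mathcal C$ and $\tilde v(x)=b+\mathbb E_\nu[uf(x)]$. Define

$$\Phi_i=D(\nu\|\rho_i)+\tfrac12\|b-\beta_i\|^2\ge0.$$

Taking traces gives $\sum_jp_j\|u_j\|^2\le t$. Convexity of relative entropy therefore gives $\Phi_1\le\ln|F|+t/2+\|b\|^2/2$.

For all real $z$ we have $\ln\psi(z)\ge z-z^2/2$. For $z\ge0$ this follows from the same bound for $\ln(1+z)$, and for $z\le0$ from $e^z\le\psi(z)$.

Now put $z=\eta\langle g_i,u\rangle f(x_i)$. Its second moment is at most $2\eta^2M_i$ under both $\nu$ and $\rho_i$. By theorem 2.2,

$$\begin{aligned}D(\nu\|\rho_i)-D(\nu\|\rho_{i+1})&\ge\mathbb E_\nu\ln\psi(z)-\ln\mathbb E_{\rho_i}\psi(z)\\&\ge\mathbb E_\nu z-\mathbb E_{\rho_i}z-2\eta^2M_i.\end{aligned}$$

The second term of $\Phi_i$ decreases by $\eta\langle g_i,b-\beta_i\rangle-\eta^2M_i/2$. Hence

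$$\Phi_i-\Phi_{i+1}\ge\eta\langle g_i,\tilde v(x_i)-\hat v_i(x_i)\rangle-\tfrac52\eta^2M_i.$$

Since $g_i$ is supported on the wrong outputs, $\langle g_i,\hat v_i(x_i)\rangle\le0$. Sum over $i$ and divide by $\eta$. □

## 4. Sample sizes for one hidden layer

Write $[z]_\theta$ for $z$ if $z>\theta$ and for $0$ otherwise, and write $z_+$ for $[z]_0$. The principal case of the next theorem is $\theta=0$, when the left side of (3) is $\mathrm{er}_\mu(G)$. Positive $\theta$ is used only in theorem 4.3.

**Theorem 4.1.** Let $\Lambda\ge1$, $\theta\ge0$ and $0<\epsilon,\delta<1$. There is a learner using

$$m_0=O\left(\frac\Lambda\epsilon\left(s\ln\frac{2\Lambda}\epsilon+t+\ln\frac1\delta\right)\right)$$

examples with the following property. For every target, every $\gamma>0$ with $R(A)^2\le\Lambda t\gamma^2$ and every $\mu$, with probability at least $1-\delta$ its hypothesis satisfies

$$\mathbb E_\mu\big(d(G,c)-8\theta\big)_+\le32\,\mathbb E_\mu[\zeta_\gamma]_\theta+\epsilon. \tag{3}$$

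*Proof.* Rescale $A$, $b$ and $\gamma$ together so that $\gamma^2=2/(\pi\Lambda t)$, a value known to the learner. Then $R(A)^2\le2/\pi$ and $\gamma<1$. Every coordinate of $A\sigma$ is now less than $1$ in modulus, so truncating each $b_k$ to $[-2,2]$ changes neither $c$ nor $\zeta_\gamma$. We may thus assume $\|b\|^2\le4t$.

Theorem 2.1 gives a probability vector $p$ with

$$\|Az\|^2\le\sum_jp_jz_j^2\qquad\text{for all }z. \tag{4}$$

Columns with $p_j=0$ vanish and may be discarded. By (4), the matrix with columns $A_j/\sqrt{p_j}$ has norm at most $1$. Hence the vectors $u_j=A_j/p_j$ satisfy $\sum_jp_ju_ju_j^{\mathsf T}\preceq I$.

The learner takes two samples, each of size $m\ge s+1$. It forms $F$ by choosing one threshold function for each dichotomy that such functions induce on the first sample. It then runs the rule of section 3 through the second sample $(x_1,y_1),\dots,(x_m,y_m)$, but updates only when $d_i=d(G_i(x_i),y_i)$ exceeds $4\theta$. It returns the coordinatewise majority vote $G$ of $G_1,\dots,G_m$.

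We first show that $F$ approximates the hidden nodes. Put

$$\Pi=\left(\frac{2em}{s+1}\right)^{s+1},\qquad K=\log_2\frac{3\Pi^2}\delta,$$

so that $|F|\le\Pi$. Pair the points of the two samples and exchange each pair independently with probability $1/2$. Two fixed dichotomies which disagree at $K$ or more points have all their disagreements in the second sample with probability at most $2^{-K}$. There are at most $\Pi^2$ pairs of dichotomies. So, with probability at least $1-\delta/3$, any two threshold functions which agree on the first sample disagree at most $K$ times on the second. Suppose that this holds.

Let $\tilde f_j\in F$ agree with $f_j$ on the first sample. Put $\tilde v=b+\sum_jA_j\tilde f_j$ and $r_i=\tilde v(x_i)-v(x_i)$. By (4), $\sum_i\|r_i\|^2\le4K$.

Next we count mistakes. Write $\zeta_i=\zeta_\gamma(x_i)$. The inner product $\langle g_i,v(x_i)\rangle$ is the sum of $|v_k(x_i)|$ over the wrong outputs, so it is at least $\gamma(M_i-t\zeta_i)$. Also $|\langle g_i,r_i\rangle|\le\gamma M_i/4+\|r_i\|^2/\gamma$. Therefore

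$$\langle g_i,\tilde v(x_i)\rangle-\frac\gamma4M_i\ge\frac\gamma2M_i-\gamma t\zeta_i-\frac{\|r_i\|^2}\gamma.$$

Apply theorem 3.1 to the subsequence $U$ of steps at which an update is made. Since $M_i=td_i$, we obtain

$$\sum_{i\in U}d_i\le2\sum_{i\in U}\zeta_i+\pi\Lambda B,\qquad B=4K+10\ln\Pi+25t.$$

For $i\in U$ we have $\zeta_i\le[\zeta_i]_\theta+\theta\le[\zeta_i]_\theta+d_i/4$. It follows that

$$\sum_{i=1}^m[d_i]_{4\theta}\le4\sum_{i=1}^m[\zeta_i]_\theta+2\pi\Lambda B.$$

Take $\ell=\ln(3/\delta)$. Apply the first inequality of (2) to the $[\zeta_i]_\theta$ and the second to the $[d_i]_{4\theta}$. With total probability at least $1-\delta$,

$$\frac1m\sum_i\mathbb E_\mu[d(G_i,c)]_{4\theta}\le16\,\mathbb E_\mu[\zeta_\gamma]_\theta+\frac{10\ell+4\pi\Lambda B}m.$$

Wherever a coordinate of $G$ is wrong, at least half of the $G_i$ are wrong in that coordinate. So at every input

$$d(G,c)\le\frac2m\sum_id(G_i,c)\le8\theta+\frac2m\sum_i[d(G_i,c)]_{4\theta}.$$

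This proves (3) once $20\ell+8\pi\Lambda B\le\epsilon m$. Here $B=O(\ln\Pi+t+\ell)$. Bounding $\ln\Pi$ by means of $\ln z\le\alpha z+\ln(1/\alpha)$, with $\alpha$ a small constant multiple of $\epsilon/\Lambda$, shows that $m$ of the stated order suffices. □

If $A$ has orthonormal rows then $t\le h$ and $R(A)^2\le h$. Taking $\Lambda=h/(t\gamma^2)$ gives the bound (1) whenever the margin is constant.

**Corollary 4.2.** Targets with orthonormal output weight vectors and margin $\gamma\le1$ can be learnt to error $\epsilon$, with probability at least $1-\delta$, from

$$m_0=O\left(\frac1{\gamma^2t\epsilon}\left(W\ln\frac{2h}{\gamma^2t\epsilon}+h\ln\frac1\delta\right)\right)$$

examples.

Gaussian outputs have no uniform margin, but at a given input only a few of them are close to threshold. At high accuracy we exploit this by combining our learner with that of [19].

**Theorem 4.3.** In the Gaussian model, for $0<\epsilon\le1/2$, there is a learner using

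$$m_0=O\left(\frac{W}{\epsilon\max\{t\epsilon^2,\,t^{1/3}\}}\ln^3\frac{2h}\epsilon\right)$$

examples whose expected error on each individual output is at most $\epsilon$.

*Proof.* It is enough to obtain expected error $O(\epsilon)$ averaged over the outputs. Indeed, the outputs are exchangeable, and the learner can relabel them at random.

Put $L=\ln(2h/\epsilon)$ and $\gamma=\max\{\epsilon,t^{-1/3}\}$. The norm of a $t\times h$ standard Gaussian matrix exceeds $\sqrt t+\sqrt h+\lambda$ with probability at most $e^{-\lambda^2/2}$ [8]. Hence, except with probability $\epsilon$,

$$R(A)\le R_0=2\sqrt h+\sqrt{2\ln(1/\epsilon)}.$$

Use theorem 4.1 with $\Lambda=R_0^2/(t\gamma^2)$ and $\delta=\epsilon$. This takes $O(WL^2/(t\gamma^2\epsilon))$ examples, which is within the stated bound.

For fixed $x$ the $v_k(x)$ are independent standard normal variables. Thus $t\zeta_\gamma(x)$ is binomial with mean at most $t\gamma$. If $\gamma=\epsilon$, the choice $\theta=0$ completes the proof.

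Otherwise take $\theta=6\gamma+t^{-1}\log_2(1/\epsilon)$. The Chernoff bound gives $\Pr(\zeta_\gamma(x)>\theta)\le2^{-t\theta}\le\epsilon$. By (3), the quantity $Y=(d(G,c)-8\theta)_+$ has overall expectation $O(\epsilon)$.

Let $G'$ be a network of the target's architecture which is consistent with a further sample. By corollary 4.3 of [19], a sample of size $O(W\ln(h+t)\ln(1/\epsilon')/\epsilon'+\ln(1/\epsilon)/\epsilon')$ ensures $\mu\{G'\ne c\}\le\epsilon'$ with probability at least $1-\epsilon$, for any $\epsilon'\le1/6$. We take $\epsilon'=\epsilon/\theta$. Since $\theta=O(Lt^{-1/3})$, this costs $O(WL^3/(t^{1/3}\epsilon))$ examples.

At an input $x$, predict $G'(x)$ if $d(G'(x),G(x))\le16\theta$, and predict $G(x)$ otherwise.

- If $G'(x)=c(x)$, the prediction is exact unless $d(G,c)>16\theta$, and in that case its error is at most $2Y$.
- If $G'(x)\ne c(x)$, its error is at most $16\theta+d(G,c)\le24\theta+Y$.

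The expected error is therefore at most $24\theta\epsilon'+2\,\mathbb EY+\epsilon=O(\epsilon)$. □

## 5. Necessary sample sizes

We say that a family of problems *needs* $m$ examples if every learner using fewer has expected error greater than $\epsilon$ on one of them. All our lower bounds hold even when the output layer is known to the learner. We begin with a form of the usual argument from unseen points.

**Lemma 5.1.** Let $x_0,\dots,x_N$ be inputs and let $c_\tau$, for $\tau\in\{\pm1\}^N$, be targets. Suppose that $c_\tau(x_0)$ does not depend on $\tau$, and that for $i\ge1$ the vector $c_\tau(x_i)$ is $y_i^+$ or $y_i^-$ according to the sign $\tau_i$. If the average of $d(y_i^+,y_i^-)$ is at least $\kappa$ and $\epsilon\le\kappa/4$, then $\kappa N/(8\epsilon)$ examples are needed. The same holds for random output weights if the condition on the average holds in expectation.

*Proof.* Give each of $x_1,\dots,x_N$ probability $4\epsilon/(\kappa N)$, give the rest to $x_0$, and choose $\tau$ uniformly. With fewer than $\kappa N/(8\epsilon)$ examples, each $x_i$ with $i\ge1$ is unseen with probability greater than $1/2$. The expected error at an unseen $x_i$ is at least $d(y_i^+,y_i^-)/2$. Now sum over $i$. □

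The first part of the next result shows that no dense weight matrix, orthonormal or otherwise, gives (1) without some further assumption. The second shows that in the Gaussian model the saving at very high accuracy is at most of order $\sqrt h$ when $t\le s$.

**Proposition 5.2.** Let $s\ge3$.

(i) For every $A$ without zero entries there is a $b$ such that, for $\epsilon\le1/8$, the networks with output layer $(A,b)$ need $(s-2)h/(16\epsilon)$ examples.

(ii) For $\epsilon\le1/(8\sqrt h)$, the Gaussian model needs $(s-2)\sqrt h/(16\epsilon)$ examples.

*Proof.* Take $x_0=0$ and the points $x_{ji}=(j,j^2,e_i)$ for $j\le h$ and $i\le s-2$, where $e_i$ is a unit coordinate vector. Given signs $\tau_{ji}$, let

$$f_j(z)=\operatorname{sgn}\Big(\sum_i\tau_{ji}z_{i+2}-2(z_2-2jz_1+j^2)\Big).$$

At $x_0$ every hidden node has value $-1$. The same holds at $x_{ji}$, except that node $j$ has value $\tau_{ji}$.

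For (i), choose $b_k$ so that $v_k(x_0)$ has sign opposite to that of at least half the entries of $a_k$, and modulus smaller than that of every entry. Switching on any one of the corresponding hidden nodes changes output $k$. So lemma 5.1 applies with $\kappa=1/2$.

For (ii), the two hidden vectors at $x_{ji}$ make an angle $2\arcsin h^{-1/2}$. A Gaussian output separates them with probability equal to this angle divided by $\pi$. So we may take $\kappa=1/(2\sqrt h)$. □

We now show that theorem 4.3 is optimal at fixed accuracy, up to logarithms.

**Theorem 5.3.** There are absolute constants $h_0$ and $\epsilon_0>0$ such that, for $h_0\le h\le s/2$ and $\epsilon\le\epsilon_0$, the Gaussian model needs $\Omega(W/(t\epsilon))$ examples.

*Proof.* Put $n=s-h$. Choose $w_1,\dots,w_n$ independently and uniformly from $\{\pm1\}^h$, and let

$$f_j(z)=\operatorname{sgn}\Big(\sum_{i\le n}w_{ij}z_i+z_{n+j}\Big).$$

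With probability $1-\alpha$ the input is $0$. Otherwise it is $(e_i,\xi)$, where the *type* $i$ is uniform and $\xi$ is uniform on $\{-2,0,2\}^h$. Node $j$ then has value $w_{ij}$ if $\xi_j=0$, and $\operatorname{sgn}\xi_j$ otherwise. Suppose that the sample size is at most $nh/(1600t\alpha)$.

Consider a test input of type $i$, and let $m_i$ be the number of training inputs of that type. With probability at least $0.99$ we have $tm_i\le h/16$. Given $A$ and the training inputs, the labels of type $i$ partition the possible values of $w=w_i$ into at most $2^{tm_i}$ cells. Given the labels as well, $w$ is uniform on one cell. Let $w'$ be an independent uniform member of that cell.

A Hamming ball of radius $h/4$ contains at most $2^he^{-h/8}$ points. Summing over the cells, the probability that $w$ and $w'$ differ in at most $h/4$ places is at most $2^{tm_i}e^{-h/8}$.

Fix a row $a$ of $A$. Each of $w$ and $w'$, taken alone, is independent of $a$. For large $h$, the following therefore hold together with probability at least $1/2$:

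- $w$ and $w'$ differ in more than $h/4$ places;
- $|\langle a,w\rangle|\le3$ and $|\langle a,w'\rangle|\le3$;
- $\|a\|^2\le2$, no entry of $a$ exceeds $h^{-1/3}$ in modulus, and at most $h/8$ entries are below $1/(10\sqrt h)$ in modulus.

Condition on such $a,w,w'$. At the test point, the pair of weighted sums at this output under $w$ and $w'$ is $\sum_ja_j\Xi_j$. Here the $\Xi_j$ are independent, and $\Xi_j$ is a uniformly chosen term of the list $(1,1),(-1,-1),(w_j,w'_j)$. When $w_j\ne w'_j$, the covariance of $\Xi_j$ has eigenvalues $4/3$ and $4/9$. So the pair has mean in $[-1,1]^2$ and covariance between $I/1800$ and $4I$.

The normal laws with such means and covariances form a compact family, and each gives positive probability to the open quadrant $(0,\infty)\times(-\infty,0)$. By Lindeberg's theorem, any sequence of our laws with $h\to\infty$ has a subsequence converging to one of them. Hence, for $h\ge h_0$, the two outputs differ with probability at least an absolute constant $p>0$.

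The learner is equally likely to disagree with the output under $w$ and with that under $w'$. Its expected error is thus at least $\alpha p/4$. Take $\alpha=8\epsilon/p$ and fix the worst choice of $w_1,\dots,w_n$. Since $nh=\Omega(W)$, the result follows. □

The remaining constructions use a pair of hidden nodes to multiply two signs. On the inputs $x_{il}=(e_i,e_l)$, for any signs $\alpha_i$ and $\beta_l$, there are threshold functions $f$ and $f'$ with values $\operatorname{sgn}(\alpha_i+\beta_l-1)$ and $\operatorname{sgn}(-\alpha_i-\beta_l-1)$. They satisfy

$$f(x_{il})+f'(x_{il})+1=\alpha_i\beta_l. \tag{5}$$

Theorem 4.1 does not involve $h$, and $R(A)$ is unchanged when each hidden node is split into several which share its outgoing weights equally. Once such splitting is allowed, $R(A)$ is the correct parameter for *every* weight matrix, up to logarithms. For one output, lower bounds of this kind are known; compare [1].

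**Theorem 5.4.** Let $A_0$ be any matrix with $t$ rows. Suppose that $\Lambda=R(A_0)^2/(t\gamma^2)\ge32\ln(et)$ and $s\ge\Lambda t$. Let $A$ consist of $2n$ copies of $A_0/(2n)$ side by side. If $n$ is large enough, there is a $b$ such that, for $\epsilon\le1/(4t)$, the targets with output layer $(A,b)$ and margin $\gamma$ need $\Omega(\Lambda s/(\epsilon\ln(et)))$ examples.

*Proof.* Choose a sign vector $\sigma^*$ such that $z=A_0\sigma^*$ has norm $R(A_0)$, and order the outputs so that $|z_1|\ge\dots\ge|z_t|$. Since $\sum_{r\le t}1/r\le\ln(et)$, some $r$ has $rz_r^2\ge R(A_0)^2/\ln(et)$. Put $N=\lfloor z_r^2/(32\gamma^2)\rfloor$, so that $1\le N\le s/32$.

Take the points $x_{il}$ with $i\le s-N$ and $l\le N$, and arbitrary signs $\tau_{il}$. Draw $\beta$ uniformly from $\{\pm1\}^N$ and put $\alpha_i=\operatorname{sgn}\sum_l\tau_{il}\beta_l$. By symmetry and Khintchine's inequality,

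$$\mathbb E[\tau_{il}\alpha_i\beta_l]=N^{-1}\,\mathbb E\Big|\sum_l\beta_l\Big|\ge(2N)^{-1/2}.$$

If $n>16N\ln(sN)$, Hoeffding's inequality shows that there are $n$ draws for which the averages $\phi_{il}$ of $\alpha_i\beta_l$ all satisfy $\tau_{il}\phi_{il}\ge(8N)^{-1/2}$.

For each draw take $f$ and $f'$ from (5), and let two blocks of hidden nodes compute $f\sigma^*$ and $f'\sigma^*$. Then $A\sigma(x_{il})=(\phi_{il}-1)z/2$. Put $b_k=z_k/2$ for $k\le r$ and $b_k=R(A_0)+\gamma$ for $k>r$.

All outputs now have margin $\gamma$. Output $k$ equals $\tau_{il}\operatorname{sgn}z_k$ for $k\le r$, and is constant for $k>r$. Fix the sign at one point, which serves as $x_0$, and apply lemma 5.1 with $\kappa=r/t$. The resulting bound is $\Omega(rNs/(t\epsilon))$, which has the stated order. □

## 6. Networks with two hidden layers

Suppose that a network with one hidden layer has $t\le h$, margin $1$ and $\|A\|\le t^\alpha$. Up to logarithms, theorem 4.1 learns it from $W/(t^{1-2\alpha}\epsilon)$ examples. One might hope for a similar bound for deeper networks when every layer after the first satisfies the same conditions. This is false.

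The construction stores an error-correcting code in the first layer and decodes it in the other two. It uses the standard decoding of Reed–Muller codes along lines [22].

**Theorem 6.1.** Let $\alpha>0$. For infinitely many $t$ there is a family of networks with two hidden layers, $t$ outputs and $W$ weights, together with a finite set of inputs, having the following properties.

(i) The second hidden layer and the output layer are fixed, and their weight matrices have norm at most $t^\alpha$.

(ii) On the given inputs, every node of these two layers has margin $1$.

(iii) For $\epsilon\le1/4$, the family needs $\Omega(W/(\epsilon\ln t))$ examples from a distribution on these inputs. The implied constant depends only on $\alpha$.

*Proof.* Fix a power of two $n\ge\max\{8,3/\alpha\}$, and let $q$ be a large power of two. Put $V=\mathbb F_q^n$, $t=q^n$ and $k=q/n$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character.

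A *codeword* is a function $C=\chi\circ\phi$, where $\phi$ is a polynomial on $V$ of degree less than $k$ in each variable. The total degree of $\phi$ is at most $q-2$, so $\sum_{\lambda\in\mathbb F_q}\phi(p+\lambda r)=0$ for all $p,r\in V$. Hence

$$C(p)=\prod_{\lambda\ne0}C(p+\lambda r). \tag{6}$$

The matrix with entries $t^{-1/2}\chi(\xi\cdot y)$ is symmetric and orthogonal. Write $\hat C(\xi)=t^{-1/2}\sum_y\chi(\xi\cdot y)C(y)$, and call $C$ *good* if $|\hat C(\xi)|\le q$ for all $\xi$.

For uniformly random $\phi$, interpolation shows that the values of $C$ at any $k$ points are independent uniform signs. As $k$ is even, $\mathbb E\,\hat C(\xi)^k\le k^{k/2}$. So $C$ fails to be good with probability at most $tq^{-k/2}$, which is less than $1/2$ for large $q$.

The values of $C$ on a grid $S^n$ with $|S|=k$ are also independent and uniform. More than half of the sign patterns on the grid therefore come from good codewords. By Sauer's lemma, the good codewords shatter a set $P\subseteq S^n$ with $|P|\ge t/(2n^n)$.

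Put $s=qt$, and take the inputs $x_{ip}=(e_i,e_p)$ with $i\le s-|P|$ and $p\in P$. Given signs $\tau_{ip}$, choose good codewords $C_i$ with $C_i(p)=\tau_{ip}$ on $P$. Let $L=\lceil\log_2(2q^2\sqrt t)\rceil$. Binary expansion gives signs $\omega_{i\xi l}$ with

$$\Big|\hat C_i(\xi)-q\sum_{l=1}^L2^{-l}\omega_{i\xi l}\Big|\le q2^{-L}.$$

The first hidden layer has two nodes for each pair $(\xi,l)$. By (5) they can be chosen so that $f_{\xi l}+f'_{\xi l}+1=\omega_{i\xi l}\,\chi(\xi\cdot p)$ at $x_{ip}$. Consider the following affine functions of this layer:

$$z_y=t^{-1/2}\sum_\xi\chi(\xi\cdot y)\;q\sum_l2^{-l}(f_{\xi l}+f'_{\xi l}+1)\qquad(y\in V).$$

The linear part of this map has norm at most $q$. At $x_{ip}$, Fourier inversion gives

$$|z_y-C_i(p+y)|\le\sqrt t\,q2^{-L}\le\frac1{2q}.$$

The second hidden layer has, for $r\in V$ and $1\le j\le q-1$, the node

$$g_{rj}=\operatorname{sgn}\Big(2\Big(\sum_{\lambda\ne0}z_{\lambda r}+q-2j\Big)\Big).$$

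Let $J$ be the number of $\lambda\ne0$ with $C_i(p+\lambda r)=1$. The inner bracket is within $1/2$ of the odd integer $2(J-j)+1$. So the node has margin $1$, and $g_{rj}=1$ exactly when $j\le J$. Each map $r\mapsto\lambda r$ is a permutation of $V$, and each sum is used $q-1$ times. The weight matrix of this layer therefore has norm at most $2\sqrt q\cdot q\cdot q\le t^\alpha$.

Output $r$ is the sign of $\sum_j(-1)^{j-1}g_{rj}$, so the output matrix has norm $\sqrt{q-1}$. This sum is $1$ if $J$ is odd and $-1$ if $J$ is even. Since $q-1$ is odd, (6) shows that it equals $C_i(p)=\tau_{ip}$.

Thus on $\Omega(st)$ points all $t$ outputs equal an arbitrarily prescribed sign, while $W=O(st\ln t)$. Reserve one point as $x_0$ and apply lemma 5.1 with $\kappa=1$. □

The construction also shows why section 4 does not proceed by two-sided uniform convergence. Delete the output layer and regard the $g_{rj}$ as outputs. These networks have one hidden layer, margin $1$ and $\Lambda=O(q^4\ln t)$. Theorem 4.1 learns them to error $1/(2q)$ from $O(q^5s\ln^2t)$ examples, far fewer than $st$.

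Now give the points $x_{ip}$ the uniform distribution and the common label $y_{rj}=(-1)^{j-1}$. The network belonging to $\tau$ has error $\frac12-\tau_{ip}/(2(q-1))$ at $x_{ip}$. For any sample which misses half the points, take $\tau=1$ on the sample and $\tau=-1$ elsewhere. The observed and actual errors then differ by more than $1/(2q)$. Uniform convergence to that accuracy thus requires $\Omega(st)$ examples.

A link between local decoding and failure of uniform convergence was found by Briët *et al* [4]. Related failures for vector-valued linear predictors, with specially constructed losses, appear in [14, 20].

## 7. Conclusions

For one hidden layer, the estimate (1) of Shawe-Taylor and Anthony is correct when the outputs have orthonormal weights and a constant margin. For Gaussian outputs with $t\le h\le s/2$, the sample size at fixed small accuracy is $sh/t$ up to logarithms. This is also the order of the upper bound on storage capacity given by Mitchison and Durbin [17]. The discrepancy between that bound and the sample size, noted in [19], therefore disappears in this setting once errors are counted per output.

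We have not determined the dependence on $\epsilon$ in the Gaussian model. When $t=h\le s$ and $\epsilon$ is small, our bounds place the saving between $t^{1/3}$ and $t^{1/2}$, up to logarithms. Our learner is not claimed to be efficient, and its hypothesis is larger than the target. We do not know whether the sample size of corollary 4.2 can be attained by a learner which returns a network of the original architecture.
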